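\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Games}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Social Networks and the Prices Firms Set:\\ A Sharp Threshold for Unique and Tractable Equilibria\\ under Affine Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When consumers adopt one another's choices, a discount changes demand throughout their network. Chen (2014) showed that single-product firms competing on such a network have concave profits, and hence a pure strategy equilibrium. This work determines how far that result can be strengthened when the agents' action probabilities are affine in the discounts over the whole strategy space. The answer depends on the ratio of each firm's largest permitted margin to its smallest, and changes at $R^*=1+1/c^*=2.2343\ldots$, where $c^*$ is the positive root of $c^4+8c^3+34c^2=27$. If all ratios are at least $R^*$, then on every network the equilibrium is unique, and an $\epsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\epsilon)$. If $R^*$ is replaced by any smaller constant, there can be exponentially many equilibria, and finding an $\epsilon$-equilibrium is PPAD-complete for some constant $\epsilon>0$, even on acyclic networks.
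\end{abstract}

\section{Introduction}

A discount reaches further than the people who respond to it. A consumer won over by a low price passes that choice on to those who follow her. She also stops passing on the choices of those she would otherwise have followed. A firm that sets its price thus affects how many consumers its rivals reach, and also how sensitive to price those consumers are.

\citet{Chen2014} proposed a choice model that captures this. Each agent either picks an alternative directly or adopts the choice of another agent, and discounts shift the probabilities of these actions. Under shape conditions, for which affine responses are the example given, each firm's profit was shown to be concave in its own discount. The existence of a pure strategy equilibrium followed.

To forecast prices with the model, one would also want the equilibrium to be unique and computable. For affine responses and no network, both properties are elementary. With a network, demands are rational functions of high degree, and prices may be strategic complements or substitutes. The question studied here is whether the two properties can be guaranteed without any knowledge of the network.

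The answer turns on the \emph{margin ratio} of a firm: its margin at the smallest permitted discount divided by its margin at the largest. Let $c^*=0.8101\ldots$ be the positive root of $c^4+8c^3+34c^2=27$, and let
\[
R^*:=1+1/c^*=2.2343\ldots
\]
A margin ratio of $R^*$ means that the deepest discount gives away about $55.2\%$ of the largest margin. For single-product firms and affine responses (Assumption~\ref{as:affine}), this work makes three contributions:
\begin{enumerate}[(i)]
\item If every margin ratio is at least $R^*$, the equilibrium is unique on every network, and an $\epsilon$-equilibrium is computable in time polynomial in the input size and $\log(1/\epsilon)$ (Theorem~\ref{th:unique}). This includes all games in which firms may discount down to cost.
\item The constant $R^*$ cannot be lowered. For every $R<R^*$, there are games with all margin ratios at least $R$ and exponentially many equilibria (Theorem~\ref{th:many}).
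\item Computation becomes hard at the same point. For every $R<R^*$, there is a constant $\epsilon>0$ for which finding an $\epsilon$-equilibrium of such games is PPAD-complete (Theorem~\ref{th:hard}).
\end{enumerate}

\subsection{Relationship With Existing Work}

The model, its random walk interpretation, the concavity of demand and the existence of equilibria are due to \citet{Chen2014}, who does not address uniqueness or the computation of equilibria. The closest later work appears to be that of \citet{Dong2019} on the Markov chain choice model of \citet{Blanchet2016}. They show that a price equilibrium exists and identify one that Pareto dominates the others. In their model each product has one state, while here a price acts at many states, and the effect of a rejection depends on where it occurs. No earlier uniqueness threshold or hardness result for Chen's game is known to the author.

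Uniqueness in price competition is commonly derived from dominant diagonal conditions (see \citealp{Milgrom1990}, and recently \citealp{ChenJiangJasin2026}), or from bounds on market shares \citep{Aksoy2013}. Another route is the monotonicity condition of \citet{Rosen1965}. \citet{Goodman1980} observed that it can be obtained when each payoff is concave in the player's own action and convex in the rivals' actions, and a weighted sum of payoffs is concave (see also \citealp{EvenDar2009}). Proposition~\ref{pr:monotone} below builds on that idea. Its weights and coordinates, however, vary with prices, and they are chosen so that the resulting bound is exact.

On the side of complexity, \citet{HajiaghayiShin2026} show that approximate mixed equilibria of Bertrand networks are PPAD-complete, and \citet{HajiaghayiMahdavi2026} find thresholds, in the degree of the price functions, for network Cournot competition. Those models do not involve consumers adopting choices. The reduction here starts from the Pure-Circuit problem of \citet{Deligkas2022}. Monotone variational inequalities are known to be solvable by the ellipsoid method \citep{Nemirovski2010}, and the version used here is that of \citet{Anagnostides2025}. What is new in the algorithm is only the transformation that makes the game monotone.

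\section{Networks and Price Competition: Fundamentals}

The notation follows \citet{Chen2014}:
\begin{itemize}
\item $A$, $C$: The finite sets of agents and choices.
\item $D\subsetneq C$: The firms, each selling one product. The other choices are merged into an outside option $o$.
\item $z_j\in[L_j,U_j]$: The discount of firm $j$, leaving a margin of $m_j-z_j$. Here $L_j<U_j\le m_j$.
\item $p_{ik}(z)$: The probability that agent $i$ adopts the choice of agent $k$. These form the matrix $P(z)$.
\item $q_{ij}(z)$: The probability that agent $i$ picks choice $j$ directly. These form the vectors $q^{(j)}(z)$.
\item $w\ge0$: The vector of the agents' endowments.
\end{itemize}

\subsection{The Pricing Game}

The choice share and the profit of firm $j$ are
\[
\pi_j=w^T(I-P(z))^{-1}q^{(j)}(z),\qquad \Pi_j=(m_j-z_j)\,\pi_j .
\]
An \emph{$\epsilon$-equilibrium} is a vector of discounts at which no firm can gain more than $\epsilon$ by changing its own. An \emph{equilibrium} is a $0$-equilibrium.

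\begin{assumption}[Affine Responses]\label{as:affine}
On the whole box $\prod_{j\in D}[L_j,U_j]$:
\begin{enumerate}[(a)]
\item The $p_{ik}$ and $q_{il}$ are non-negative affine functions of $z$ that sum to one for each agent $i$, and $P(z)$ has spectral radius less than one.
\item For each $j\in D$, every $p_{ik}$, and every $q_{il}$ with $l\ne j$, is non-increasing in $z_j$.
\item For each $j\in D$, $q_{ij}$ is strictly increasing in $z_j$ for some agent $i$ with $w_i>0$.
\end{enumerate}
\end{assumption}

\citet[\S4.2]{Chen2014} asks that $q_{ij}$ be strictly increasing in $z_j$ for \emph{every} agent. Such games will be called \emph{strict}. The positive result below does not need strictness, and the negative results hold with it.

\begin{definition}[Margin Ratio]
The margin ratio of firm $j$ is $R_j:=(m_j-L_j)/(m_j-U_j)\in(1,\infty]$. The class $\Games(R)$ consists of the games that satisfy Assumption~\ref{as:affine} and have $R_j\ge R$ for all $j\in D$.
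\end{definition}

It is convenient to use the normalized quantities
\[
x_j:=\frac{U_j-z_j}{U_j-L_j}\in[0,1],\qquad c_j:=\frac{1}{R_j-1},\qquad \ell_j:=\frac{1-c_j}{2},
\]
and to call $x_j$ the price of firm $j$. Then $\Pi_j=(U_j-L_j)(x_j+c_j)\pi_j$, and $R_j\ge R^*$ is equivalent to $c_j\le c^*$. Writing $\partial_j$ for $\partial/\partial x_j$, marginal profit is a positive multiple of
\[
F_j:=\pi_j+(x_j+c_j)\,\partial_j\pi_j .
\]
All games constructed below have $L_j=0$, $U_j=1$ and $m_j=1+c_j$.

\subsection{Demand as a Sum over Itineraries}

An \emph{itinerary} $\omega=(j_1,\dots,j_N;l)$ is a list of $N\ge0$ firms, possibly with repetitions, and a default choice $l\in C$. A consumer following $\omega$ receives offers from these firms in order. She accepts the $t$-th offer with probability $1-x_{j_t}$, and picks $l$ if she rejects them all. With $M_t:=x_{j_1}\cdots x_{j_t}$ and $M_0:=1$, she buys from firm $j$ with probability
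\begin{equation}\label{eq:d}
d_j^\omega=\sum_{t:\,j_t=j}(M_{t-1}-M_t)+\mathbf 1[l=j]\,M_N .
\end{equation}
For instance, $(\,;j)$ is a captive customer of $j$, and $(j;o)$ gives the linear demand $1-x_j$.

\begin{lemma}[Itineraries]\label{le:itin}
Under Assumption~\ref{as:affine}, $\pi_j=\sum_\omega W(\omega)d_j^\omega$ for all $j\in D$, with weights $W(\omega)\ge0$ that do not depend on prices. The series may be differentiated term by term. Conversely, any finite list of weighted itineraries arises from an acyclic network satisfying parts (a) and (b) of the assumption. Part (c) holds if each firm makes the first offer in some itinerary of positive weight.
\end{lemma}

The first statement of the next lemma is the affine case of Chen's concavity result.

\begin{lemma}[Concavity and Low Prices]\label{le:concave}
Each $d_j^\omega$ is non-increasing and concave in $x_j$, so $\Pi_j$ is concave in $x_j$. If $x_j\le\ell_j$, every itinerary makes a non-negative contribution to $F_j$. If $x_j<\ell_j$, then $F_j>0$.
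\end{lemma}

\begin{proof}
The quantity $1-d_j^\omega$ is a sum of terms $M_{t-1}(1-x_{j_t})$ with $j_t\neq j$, and possibly $M_N$. Each is a non-negative multiple of a power of $x_j$, which gives the first claim. Since $d_j^\omega\ge0$ at $x_j=1$, concavity gives $-\partial_jd_j^\omega\le d_j^\omega/(1-x_j)$. So the contribution to $F_j$, per unit weight, is at least $d_j^\omega(1-2x_j-c_j)/(1-x_j)$. Finally, part (c) of the assumption gives $\pi_j\ge w_iq_{ij}>0$ whenever $x_j<1$.
\end{proof}

The price $\ell_j$ corresponds to half of the largest margin. So a firm with $R_j>2$ never uses its deepest discount, and the threshold $R^*$ is not about that limit being reached. The margin ratio matters because an affine probability that stays non-negative over a wide range of margins cannot be very elastic.

\begin{example}[No Network]\label{ex:none}
If $P=0$, itineraries have at most one offer. Let $B_{jk}=W(k;j)$, and let $B_k>0$ be the total weight of itineraries with an offer from $k$. Then $F_j=W(\,;j)+\sum_{k\neq j}B_{jk}x_k+B_j(1-2x_j-c_j)$ and $\sum_jB_{jk}\le B_k$. The best response map contracts the norm $\sum_jB_j|x_j|$ by a factor of $1/2$. So the equilibrium is unique for all margin ratios.\hfill$\square$
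\end{example}

\begin{example}[A Duopoly with Narrow Margins]\label{ex:duo}
Give weight $1$ to $(1,2;o)$ and $(2,1;o)$, and weight $4$ to $(\,;1)$ and $(\,;2)$. Let both margin ratios be $4/3$, so that $c_1=c_2=3$. Then $F_1=F_2=4-2(1+x_1)(1+x_2)$, and every point of the curve $(1+x_1)(1+x_2)=2$ is an equilibrium.\hfill$\square$
\end{example}

\section{Wide Margin Ranges: Uniqueness and Computation}

Both sides of the threshold are governed by the sign of the cubic
\begin{equation}\label{eq:psi}
\psi_c(x):=(2x-c)(x+c)^2+c^2(1-x)^2=2x^3+c(3+c)x^2-c^2(2x+c-1).
\end{equation}

\begin{lemma}[The Threshold]\label{le:cubic}
If $0\le c\le c^*$, then $\psi_c\ge0$ on $[0,1]$. If $c^*<c<1$, there is a $\xi$ with $(1-c)/2<\xi<1/2$ and $\psi_c(\xi)<0$.
\end{lemma}

\begin{proof}
For $0<c<1$, $\psi_c(0)>0$, and $\psi_c$ has exactly one negative root by Descartes' rule of signs. Its discriminant is $4c^4(1+c)(c^4+8c^3+34c^2-27)$. For $0<c<c^*$ there is therefore no other real root, and the cases $c=0$ and $c=c^*$ follow by continuity. For $c^*<c<1$ there are two distinct positive roots, between which $\psi_c<0$. At such a point, the two expressions in (\ref{eq:psi}) give $2x<c$ and $2x+c-1>0$.
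\end{proof}

\subsection{Hidden Monotonicity}

For $0\le c<1$ and $(1-c)/2\le x\le1$, define the following functions of $x$:
\begin{equation}\label{eq:weights}
\begin{gathered}
\theta=\frac{x}{x+c},\qquad
\lambda=\left(1-\frac{c(1-x)^2}{(x+c)^2}\right)^{-1},\qquad
b=\frac{\lambda^2c^2x(1-x)^2}{2(x+c)^4},\\
\mu=-\frac{\lambda^2\theta}{2}-\lambda(1-\theta)-\frac b\theta .
\end{gathered}
\end{equation}
Since $1-x\le x+c$ on this interval, $1\le\lambda\le1/(1-c)$. Next, let
\[
h(x)=\exp\int_1^x\frac{\mu(s)}{s\lambda(s)}\,ds,\qquad
y(x)=\int_1^x\frac{\lambda(s)}{s\,h(s)}\,ds .
\]
A subscript $j$ will mean that $c=c_j$ and $x=x_j$. The numbers $y_j$ are increasing coordinates on the box $X:=\prod_j[\ell_j,1]$, and map it onto a box $Y$. Regard
\[
G_j:=h_j\theta_jF_j
\]
as a function of $y\in Y$. It has the same sign as the marginal profit of firm $j$. Neither the multiplier nor the coordinate depends on the network.

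\begin{proposition}[Hidden Monotonicity]\label{pr:monotone}
Suppose Assumption~\ref{as:affine} holds and $c_j<1$ for all $j$. Then for all $y\in Y$ and $v\in\mathbb R^D$, the Jacobian $G'(y)$ satisfies
\begin{equation}\label{eq:mono}
v^TG'(y)\,v\;\le\;\sum_{j\in D}\frac{x_jh_j^2}{2(x_j+c_j)^3}\;\psi_{c_j}(x_j)\;\partial_j\pi_j\;v_j^2 .
\end{equation}
\end{proposition}

As $\partial_j\pi_j\le0$, the right hand side is non-positive for games in $\Games(R^*)$. In other words, $-G$ is a monotone map.

\subsection{The Equilibrium}

\begin{theorem}[Uniqueness and Tractability]\label{th:unique}
Every game in $\Games(R^*)$ has exactly one equilibrium. Given such a game with rational data and $\epsilon>0$, an $\epsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}

\begin{example}[Markov Chain Choice]
Suppose a customer at product $j$ buys it with a probability that is affine and strictly decreasing in its price, from cost up to some maximum price. Otherwise she moves to another product or leaves, according to a fixed transient chain. Suppose also that each product is sold by its own firm and has a positive arrival probability. This is a game in $\Games(\infty)$ with one agent per product. So is any finite mixture of such customer segments over the same price ranges, with a different chain for each segment. Theorem~\ref{th:unique} applies to all of them.\hfill$\square$
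\end{example}

\section{Narrow Margin Ranges: Multiplicity and Hardness}

Proposition~\ref{pr:monotone} rests on one particular transformation, and one might suspect that another would give a smaller constant than $R^*$. This section shows that none can.

\subsection{A Self-Reinforcing Price}

The construction has one \emph{lead firm}, labeled $0$, whose margin ratio is below $R^*$. The other firms, called \emph{helpers}, may discount down to cost. When the lead firm raises its price, the helpers' reactions make a further increase profitable.

\begin{proposition}[A Self-Reinforcing Price]\label{pr:reinforce}
Let $c^*<c<1$. There is a game satisfying Assumption~\ref{as:affine}, given by finitely many itineraries, with $c_0=c$ and $c_j=0$ for each helper, such that:
\begin{enumerate}[(a)]
\item For each fixed $x_0\in[0,1]$, the game among the helpers has a unique equilibrium. The value $\Phi(x_0)$ of $F_0$ at that equilibrium is a Lipschitz function of $x_0$.
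\item $\Phi>0$ on $[0,\ell_0]$.
\item $\Phi(\xi)=0$ and $\Phi'(\xi)>0$ for some $\xi\in(0,1)$.
\end{enumerate}
\end{proposition}

The mechanism is as follows. Some consumers meet the lead firm repeatedly, and can be lost to helpers only between those meetings. If these helpers raise their prices, the consumers become more nearly captive, which encourages the lead firm to raise its own price. Meanwhile, a higher lead price sends price-sensitive consumers to a second group of helpers, who respond by cutting prices. The cuts divert price-sensitive consumers from the first group, who therefore raise theirs. This loop can be made to outweigh the concavity of the lead firm's profit whenever $\psi_c(\xi)<0$.

Since $\Phi$ crosses zero upward at $\xi$, there are equilibria with lead prices below, at and above $\xi$. Taking copies of the game leads to:

\begin{theorem}[Many Equilibria]\label{th:many}
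Fix $1<R<R^*$. For every $n$, there is a strict game in $\Games(R)$, on an acyclic network with $O(n)$ agents and firms, that has at least $3^n$ equilibria.
\end{theorem}

\subsection{From Multiplicity to Hardness}

Giving the lead firm some linear demand damps the loop. With only just enough damping, the equilibrium becomes extremely sensitive to captive demand.

\begin{lemma}[Amplification]\label{le:amp}
Let $c^*<c<1$. There are constants $B,f_*>0$ with the following property. For each $\delta>0$, there are rationals $0<a<a'<1$ and a number $f\ge f_*$ such that, if $(0;o)$ is added to the game of Proposition~\ref{pr:reinforce} with weight $B+\delta$, and $(\,;0)$ with any weight $\varphi\ge0$, then in every equilibrium
\[
\varphi<f\ \Longrightarrow\ x_0<a,\qquad\qquad
\varphi\ge f+3\delta(a'-a)\ \Longrightarrow\ x_0>a'.
\]
\end{lemma}

Such amplifiers can be connected to simulate a circuit. An instance of \emph{Pure-Circuit} consists of nodes and of gates, each gate on three distinct nodes, with every node the output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ so that:
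\begin{itemize}
\item At a NOR gate (two inputs, one output), the output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item At a PURIFY gate (one input, two outputs), at least one output is in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.
\end{itemize}

\begin{theorem}[\citealp{Deligkas2022}]\label{th:pc}
Pure-Circuit is PPAD-complete.
\end{theorem}

Lemma~\ref{le:amp} and Theorem~\ref{th:pc} together yield the lower bound:

\begin{theorem}[Hardness below the Threshold]\label{th:hard}
Fix $1<R<R^*$. There is an $\epsilon>0$ such that finding an $\epsilon$-equilibrium of a game in $\Games(R)$ with rational data is PPAD-complete. Hardness holds for strict games with profits in $[0,1]$, on acyclic networks whose paths have length bounded in terms of $R$.
\end{theorem}

Theorem~\ref{th:hard} also shows why Theorem~\ref{th:unique} is confined to affine responses. \citet{Chen2014} allows $q_{ij}$ to be concave, and the other probabilities convex, in $z_j$. In the hard games, extend each price range to $[-c_j,1]$, and let offers be rejected with probability $\max\{x_j,0\}$. The responses then have these shapes, and all margin ratios are infinite. Raising negative prices to zero turns an $\epsilon$-equilibrium of the new game into one of the old. So hardness persists in the wider class even when all firms may discount down to cost. (Strictness is restored as in Lemma~\ref{le:strict} of the Appendix, using offers that are affine on the extended range.)

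\section{Concluding Remarks}

For single-product firms and affine responses, Chen's existence theorem can be strengthened to uniqueness on all networks exactly when the margin ratios are required to be at least $R^*$. Unless PPAD-complete problems can be solved in polynomial time, the same constant marks the limit of efficient computation. The condition can be checked firm by firm, without knowing who follows whom. By Example~\ref{ex:none}, the failures below the threshold are caused by choice adoption.

The threshold is a worst case over networks and numbers of firms. The constructions use many helpers and agents who seldom decide for themselves, and their size and the constant $\epsilon$ depend on $R$ in a way that has not been quantified. The thresholds for a fixed number of firms, and for agents with a given level of decisiveness, remain to be determined.

\appendix
\section{Proofs}

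Throughout, for $u\in\mathbb R^D$, let $\nabla_u:=\sum_ku_kx_k\partial_k$ be the derivative in the direction $u$ of log-prices. Along an itinerary, let $V_t:=u_{j_1}+\dots+u_{j_t}$, so that $V_0=0$ and $\nabla_uM_t=V_tM_t$.

\begin{proof}[Proof of Lemma~\ref{le:itin}]
Fix an agent, and call the elements of $A\cup C$ her actions. For $j\in D$ and an action $a\ne j$, let $r_{ja}\ge0$ be the coefficient of $x_j$ in the probability of $a$. Since probabilities sum to one, the coefficient of $x_j$ in the probability of $j$ is $-\sum_{a\ne j}r_{ja}$. So the probability of $a$ is
\[
r_a+\sum_{j\in D\setminus\{a\}}r_{ja}x_j+\mathbf 1[a\in D]\,(1-x_a)\sum_{a'\ne a}r_{aa'},
\]
where $r_a\ge0$ is its minimum over the box. Summing over $a$ shows that the $r_a$ and the $r_{ja}$ add up to one. The agent may thus be described as follows. With probability $r_a$ she takes action $a$. With probability $r_{ja}$ she considers an offer from $j$, accepts it with probability $1-x_j$, and otherwise takes action $a$.

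Now $[(I-P)^{-1}q^{(j)}]_i$ is the probability that a random walk from $i$, which follows adoptions, ends at choice $j$. Run this walk with every offer rejected, and record its offers and its final choice. Let $W(\omega)$ be the sum over $i$ of $w_i$ times the probability that the record is $\omega$. The walk at prices $x$ is obtained by drawing the record first and then stopping at the first accepted offer. This gives the formula. As $P$ has spectral radius less than one at $x=(1,\dots,1)$, the length of the record has exponential tails, which justifies termwise differentiation.

Conversely, represent $(j_1,\dots,j_N;l)$ by $N+1$ new agents. Agent $t\le N$ picks $j_t$ with probability $1-x_{j_t}$, and otherwise adopts the choice of agent $t+1$. The last agent picks $l$. The first agent has endowment $W(\omega)$, and the others have none.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:monotone}]
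Moving $y$ in the direction $v$ moves log-prices in the direction $u$, where $u_j=h_jv_j/\lambda_j$. Also, $\nabla_uh_j=h_j\mu_ju_j/\lambda_j$ and $\theta_jF_j=\theta_j\pi_j+x_j\partial_j\pi_j$. Hence $v^TG'v=\sum_j\mathcal L_j\pi_j$, where $\mathcal L_j$ is the linear operator
\[
\mathcal L_jf:=(\lambda_ju_j\nabla_u+\mu_ju_j^2)(\theta_jf+x_j\partial_jf).
\]
Let $\kappa:=\lambda^2(\theta+\frac12)+\mu$. By (\ref{eq:weights}),
\[
\frac{2\kappa}{\lambda^2}=1+\theta-\frac{2(1-\theta)}{\lambda}-\frac{c^2(1-x)^2}{(x+c)^3}
=3\theta-1+\frac{c^2(1-x)^2}{(x+c)^3}=\frac{\psi_c(x)}{(x+c)^3}.
\]
By Lemma~\ref{le:itin}, it therefore suffices to show that, for each itinerary,
\begin{equation}\label{eq:word}
\sum_j\mathcal L_jd_j^\omega\le\sum_j\kappa_ju_j^2\,x_j\partial_jd_j^\omega .
\end{equation}

Let $n$ be the degree of $M_t$ in $x_j$, and put $Z_{jt}:=V_t-\lambda_j(\theta_j+n)u_j$. Since $x\theta'=\theta(1-\theta)$,
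\begin{align*}
\mathcal L_jM_t&=M_t\left[\lambda_j(\theta_j+n)u_jV_t+\lambda_j\theta_j(1-\theta_j)u_j^2+\mu_j(\theta_j+n)u_j^2\right]\\
&=\tfrac12M_tV_t^2\;-\;M_t\left(\tfrac12Z_{jt}^2+b_ju_j^2\right)\;+\;u_j^2M_t\left(\kappa_jn+\tfrac12\lambda_j^2n(n-1)\right).
\end{align*}
The second line follows by completing the square and using the definitions of $\mu$ and $\kappa$. Substitute it into (\ref{eq:d}), and consider its three terms in turn.

Summed over all firms, the first terms telescope to $-\frac12\mathbf 1[l=o]M_NV_N^2\le0$.

For the second terms, suppose $j_t=j$ and drop the subscript $j$. Then $M_t=xM_{t-1}$ and $Z_t=Z_{t-1}-(\lambda-1)u$. If $x<1$, then $b=x(\lambda-1)^2/(2(1-x)^2)$, and the offer contributes
\[
-M_{t-1}\left(\tfrac12Z_{t-1}^2+bu^2\right)+M_t\left(\tfrac12Z_t^2+bu^2\right)
=-\frac{1-x}{2}\,M_{t-1}\left(Z_{t-1}+\frac{x(\lambda-1)}{1-x}\,u\right)^2\le0 .
\]
If $x=1$, then $\lambda=1$ and the contribution is zero. A default choice $l=j$ contributes $-M_N(\frac12Z_N^2+bu^2)\le0$.

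The third terms for firm $j$ add up to $u_j^2\left(\kappa_jx_j\partial_jd_j^\omega+\frac12\lambda_j^2x_j^2\partial_j^2d_j^\omega\right)$. Since $\partial_j^2d_j^\omega\le0$ by Lemma~\ref{le:concave}, inequality (\ref{eq:word}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Profits are continuous, and concave in own prices, so an equilibrium exists. By Lemma~\ref{le:concave}, all best responses lie in $X$. Thus an equilibrium $y^*$, written in the new coordinates, satisfies
\begin{equation}\label{eq:vi}
\ip{G(y^*)}{y-y^*}\le0\quad\text{for all }y\in Y .
\end{equation}

\emph{Uniqueness.} Let $y$ and $y'$ be equilibria, let $v=y'-y$, and suppose $v_j>0$. By (\ref{eq:vi}),
\[
0\le\ip{G(y')-G(y)}{v}=\int_0^1v^TG'(y+tv)\,v\,dt .
\]
All terms on the right of (\ref{eq:mono}) are continuous and non-positive, so each vanishes along the segment. The price $x_j$ is strictly increasing along it, and $\psi_{c_j}$ has finitely many zeros. Hence $\partial_j\pi_j=0$ on the whole segment. At $y$ one has $x_j<1$, so $F_j=\pi_j>0$ there. Firm $j$ would gain by raising its price, a contradiction.

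\emph{Computation.} First lower each $U_j$ until $R_j=R^*$. As $R^*>2$, this removes no best response, so an $\epsilon$-equilibrium of the new game is one of the original game. Now $h(\cdot)$ and $y(\cdot)$ are the same for all firms and all instances. They are real-analytic on a fixed compact interval, and are obtained from rational functions over $\mathbb Q(c^*)$ by integration, exponentiation and arithmetic. They can therefore be evaluated to $n$ bits in time polynomial in $n$, using Taylor series at finitely many points \citep[see][]{Ko1991}. The inverse of $y(\cdot)$ can be evaluated by bisection, since its derivative is bounded away from zero.

Let $\mathrm{poly}$ denote a polynomial in the input size. As $0\le P(x)\le P(1,\dots,1)$ entrywise, the entries of $(I-P(x))^{-1}$ are at most $2^{\mathrm{poly}}$. So there is a $\Lambda=2^{\mathrm{poly}}$ that bounds both $\|G\|$ and the Lipschitz constant of $G$ on $Y$, and $G$ can be evaluated efficiently to any precision.

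Run the ellipsoid method with the extra-gradient cuts of \citet{Anagnostides2025}. If the center $y$ is outside $Y$, cut with a facet of $Y$. Otherwise, let $y'$ be the projection of $y+G(y)/(2\Lambda)$ onto $Y$, and compare $\|y'-y\|$ with a tolerance $\eta$.

Suppose $\|y'-y\|\le\eta$. Then for each $j$, either $|G_j(y)|\le2\Lambda\eta$, or $y_j$ is within $\eta$ of the endpoint toward which $G_j(y)$ points. By concavity, no firm can gain more than $2^{\mathrm{poly}}\eta$. For a suitable $\eta=\epsilon\,2^{-\mathrm{poly}}$, the method may stop.

Suppose instead that $\|y'-y\|>\eta$. The projection satisfies $\ip{G(y)}{y'-y}\ge2\Lambda\|y'-y\|^2$, so $\ip{G(y')}{y'-y}\ge\Lambda\eta^2$. Monotonicity and (\ref{eq:vi}) give $\ip{G(y')}{y^*-y'}\ge0$. Hence $\ip{G(y')}{y''-y}\ge\Lambda\eta^2/2$ for every $y''$ within $\eta^2/2$ of $y^*$, and a cut with normal $G(y')$ retains all these points. Both cases tolerate rounding to $\mathrm{poly}+O(\log(1/\epsilon))$ bits. Since the part of $Y$ within $\eta^2/2$ of $y^*$ is never cut, the method stops after polynomially many steps.
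\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:reinforce}]
Take $\xi$ from Lemma~\ref{le:cubic}, and write
\[
\bar\xi=1-\xi,\qquad s=\xi+c,\qquad \gamma=2\xi+c-1>0,\qquad T=s+\xi\bar\xi .
\]

\emph{Step 1: Parameters.} For $\alpha,\beta>0$, define $E_{\rm out}=\xi(\alpha+1)^2$ and
\begin{equation}\label{eq:Ein}
E_{\rm in}=(1+\gamma)\alpha^2+\gamma\sum_{n\ge1}\xi^n\left[(\alpha+n+n\beta)^2-(\alpha+n+(n-1)\beta)^2\right].
\end{equation}
Summing the series gives
\[
E_{\rm out}-E_{\rm in}=\xi-s\alpha^2+2\xi\alpha\left(1-\frac{\gamma\beta}{\bar\xi}\right)-\frac{\gamma\xi\left(2\beta+(1+\xi)\beta^2\right)}{\bar\xi^{\,2}} .
\]
At the positive values $\beta_0=2\xi\bar\xi^{\,2}/(\gamma T)$ and $\alpha_0=\xi(s-\xi\bar\xi)/(sT)$, this equals
\[
\xi\left[1+\frac{\xi(s-\xi\bar\xi)^2}{sT^2}-\frac{4\xi}{T}-\frac{4\xi^2\bar\xi^{\,2}(1+\xi)}{\gamma T^2}\right]
=-\frac{\xi\,\psi_c(\xi)}{s\gamma T}>0 .
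\]
(To verify the identity, multiply by $s\gamma T^2/\xi$ and compare powers of $s$, using $\gamma=s-\bar\xi$ and $-\psi_c(\xi)=s^3-(3\xi+\bar\xi^{\,2})s^2+2\xi\bar\xi^{\,2}s-\xi^2\bar\xi^{\,2}$.) By continuity, there are rationals $\alpha>0$ and $\beta>\beta_0$, and a number $\sigma$, with $E_{\rm in}<\sigma<E_{\rm out}$. Since $\sum_{n\ge1}(\xi^n+sn\xi^{n-1})=T/\bar\xi^{\,2}$ and $\beta>\beta_0$, there is an $N$ with
\begin{equation}\label{eq:lead}
\gamma\beta\sum_{n=1}^N\left(\xi^n+sn\xi^{n-1}\right)>2\xi .
\end{equation}

\emph{Step 2: Itineraries.} Let $\tau>0$ be small, with $1/\tau$, $\alpha/\tau$ and $\beta/\tau$ integers. There are two pools of $K$ helpers each. Set $u_j=\tau$ in the positive pool, $u_j=-\tau$ in the negative pool, and $u_0=1$. A \emph{ramp} $[r]$ is a run of $|r|/\tau$ slots, to be filled by helpers from the pool with the sign of $r$. Passing through it changes $V_t$ by $r$. Use three templates:
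\[
\begin{array}{lll}
\text{(I)}&\big([\alpha],\,0,\,[-\alpha-1]\,;\,o\big)&\text{with weight }1,\\[2pt]
\text{(II)}&\big([\alpha],\,0,[\beta],\,0,[\beta],\dots,0,[\beta]\,;\,0\big)&\text{with weight }\gamma\text{, and }N\text{ offers from firm }0,\\[2pt]
\text{(III)}&\big([-1],\,[1]\,;\,o\big)&\text{with weight }\sigma .
\end{array}
\]
Take $K$ larger than the length of each template, and index each pool by the integers modulo $K$. Split each template into $K$ itineraries of equal weight. In the $i$-th, fill the slot at position $t$ with helper $i+t$ of the appropriate pool. No helper then occurs twice in an itinerary, and each helper occupies each slot of its pool exactly once.

\emph{Step 3: Signs.} It will be shown that at the point $x=(\xi,1,\dots,1)$,
\begin{equation}\label{eq:signs}
F_j\le0\quad\text{and}\quad u_j\nabla_uF_j>0\qquad\text{for every firm }j .
\end{equation}
Begin with firm $0$. Along the curve $x_k(\zeta)=x_ke^{u_k\zeta}$, the product of the prices in a ramp $[r]$ is $e^{r\zeta}$. (The $F_j$ are polynomials, so it does not matter that the curve leaves the box.) Template (I) contributes $e^{\alpha\zeta}(1-2x_0-c)$ to $F_0$. This has value $-\gamma$ and derivative $-\alpha\gamma-2\xi$ at $\zeta=0$. With $\rho=e^{\beta\zeta}$, the demand for firm $0$ in template (II) is $e^{\alpha\zeta}S(x_0,\rho)$, where
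\[
S(x_0,\rho)=(1-x_0)\sum_{n<N}(\rho x_0)^n+(\rho x_0)^N,\qquad S(x_0,1)=1,\qquad \partial_\rho S(x_0,1)=\sum_{n=1}^Nx_0^n .
\]
Its contribution to $F_0$ is $\gamma e^{\alpha\zeta}(S+(x_0+c)\partial_0S)$. This has value $\gamma$, and its derivative is $\alpha\gamma$ plus the left side of (\ref{eq:lead}). So $F_0=0$ and $\nabla_uF_0>0$.

A helper $j$ at position $t$ of an itinerary receives a contribution $M_{t-1}(1-2x_j)$ to $F_j$, per unit weight. This is negative at $x_j=1$. The contribution to $2u_j\nabla_uF_j$ is
\[
-2M_{t-1}(u_jV_{t-1}+2u_j^2)=-M_{t-1}\left(V_t^2-V_{t-1}^2+3\tau^2\right).
\]
At the present point $M_t$ is constant along each ramp, so these terms telescope. Summing over the slots of a pool gives
\[
2Ku_j\nabla_uF_j\ \ge\
\begin{cases}
E_{\rm out}-\sigma-O(\tau)&\text{in the negative pool,}\\
\sigma-E_{\rm in}-O(\tau)&\text{in the positive pool.}
\end{cases}
\]
In the second line, the ramps $[\beta]$ account for the first $N$ terms of the series in (\ref{eq:Ein}), and the remaining terms are positive. For small $\tau$, (\ref{eq:signs}) follows.

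\emph{Step 4: Balancing.} Adding the itinerary $(j;o)$ with weight $\eta$ lowers $F_j$ by $\eta(2x_j+c_j-1)$, lowers $u_j\nabla_uF_j$ by $2\eta x_ju_j^2$, and affects no other firm. Do this for all firms with a small $\eta>0$, so that both inequalities in (\ref{eq:signs}) hold strictly. They then also hold at a nearby point $\bar x$ with $\bar x_0=\xi$ and all helper prices in $(1/2,1)$. For each helper, increase the weight of $(j;o)$ until $\nabla_uF_j(\bar x)=0$. Finally, for each firm, add $(\,;j)$ with weight $-F_j(\bar x)>0$. In the resulting game,
\begin{equation}\label{eq:balanced}
F(\bar x)=0,\qquad \nabla_uF_j(\bar x)=0\ \text{ for each helper }j,\qquad \nabla_uF_0(\bar x)>0 .
\end{equation}

\emph{Step 5: Conclusions.} With $x_0$ fixed, choice $0$ may be merged with the outside option, and the helpers play a game in $\Games(\infty)$. It has a unique equilibrium by Theorem~\ref{th:unique}. The itineraries $(j;o)$ ensure that $\partial_j\pi_j\le-\eta$, and $\psi_0(x)=2x^3$. So by (\ref{eq:mono}), the helpers' map $-G(\cdot\,;x_0)$ is strongly monotone with a modulus $\nu>0$ that does not depend on $x_0$. If $y$ and $y'$ are their equilibria for $x_0$ and $x_0'$, two applications of (\ref{eq:vi}) give
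\[
\nu\|y-y'\|^2\le\ip{G(y';x_0)-G(y';x_0')}{y-y'} .
\]
Since $G$ is Lipschitz in $x_0$, this proves (a). Part (b) follows from Lemma~\ref{le:concave} and the positive weight of $(\,;0)$.

At $\bar x$, the Jacobian of the helpers' $F_j$ in their own prices differs from the nonsingular matrix $G'$ only by positive diagonal factors, because $F(\bar x)=0$. By the implicit function theorem, the helpers' equilibrium traces a smooth curve through $\bar x$ as $x_0$ varies. By (\ref{eq:balanced}), the tangent to this curve in log-prices is $u$. Hence $\Phi(\xi)=0$ and $\xi\Phi'(\xi)=\nabla_uF_0(\bar x)>0$, which is (c).
\end{proof}

\begin{lemma}[Strictness]\label{le:strict}
Consider a game built from finitely many itineraries as in Lemma~\ref{le:itin}, with $w\neq0$. Suppose each itinerary involves some firm, and that the weights, the lengths, and the number of itineraries involving any one firm are at most $K$. Let $0<\eta<1$. Modify every agent so that, with probability $\eta$, she instead considers an offer from a uniformly random firm and picks $o$ on rejecting it. The new game is strict and acyclic, and each $\pi_j$ changes by at most $K^2(K+1)\eta$ at all prices.
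\end{lemma}

\begin{proof}
Only the bound needs proof. The walk along an itinerary is diverted with probability at most $(K+1)\eta$. Firm $j$ can lose demand only on the at most $K$ itineraries involving it. It gains at most a fraction $1/|D|$ of the weight diverted from the at most $K|D|$ itineraries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
Choose $c\in(c^*,1)$ with $1+1/c\ge R$. By Proposition~\ref{pr:reinforce}, there are $0<\xi^-<\xi^+<1$ with $\Phi(\xi^-)<0<\Phi(\xi^+)$. Take $n$ disjoint copies of that game and apply Lemma~\ref{le:strict}. For each vector $x\in[0,1]^n$ of lead prices, the helpers have a unique equilibrium by Theorem~\ref{th:unique}. It is continuous in $(x,\eta)$, including at $\eta=0$, because limits of equilibria are equilibria. So the resulting value $\Phi_i(x)$ of $F$ for the $i$-th lead firm is continuous, and tends uniformly to $\Phi(x_i)$ as $\eta\to0$. Fix $\eta$ so small that $\Phi_i<0$ whenever $x_i=\xi^-$, and $\Phi_i>0$ whenever $x_i=\xi^+$.

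For each $i$, select one of the intervals $[0,\xi^-]$, $[\xi^-,\xi^+]$ and $[\xi^+,1]$. Map $x_i$ to $x_i-\Phi_i(x)$ if the middle interval was selected, and to $x_i+\Phi_i(x)$ otherwise. Then project onto the selected interval. By Brouwer's theorem, this map has a fixed point in the product of the selected intervals. The signs above exclude $x_i=\xi^\pm$ there. So every lead firm satisfies its first order condition on $[0,1]$, and by concavity the fixed point gives an equilibrium. The $3^n$ selections give distinct equilibria.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:amp}]
Let $a_0$ be the smallest zero of $\Phi$, so that $\ell_0<a_0\le\xi$. Let $2B$ be the supremum of the difference quotients of $\Phi$ on $[a_0,1]$. By Proposition~\ref{pr:reinforce}, $0<B<\infty$. Put $f_*=B(2a_0+c-1)>0$ and
\[
g(x)=(B+\delta)(2x+c-1)-\Phi(x).
\]
Then $g$ is strictly increasing on $[a_0,1]$. Also, $g(x)<g(a_0)$ for $x<a_0$, since $\Phi>0$ there. Choose rationals $a_0\le a<a'<1$ on which the difference quotient of $\Phi$ exceeds $2B-\delta$, and let $f=g(a)\ge f_*$. Then $g(a')<f+3\delta(a'-a)$.

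The added itineraries do not affect the helpers, so $F_0=\varphi-g(x_0)$ in any equilibrium. If $\varphi<f$ and $x_0\ge a$, then $F_0<0$ while $x_0>0$. If $\varphi\ge f+3\delta(a'-a)$ and $x_0\le a'$, then $F_0>0$ while $x_0<1$. Neither is possible in equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
For membership, consider the map that projects $x+F(x)$ onto $[0,1]^D$. It is computable in polynomial time, and its Lipschitz constant is $2^{\mathrm{poly}}$, by the bound on $(I-P)^{-1}$ used for Theorem~\ref{th:unique}. Finding a point that such a map moves by at most a given rational amount is in PPAD \citep{Etessami2010}. By concavity, a point moved by at most a suitable $\epsilon\,2^{-\mathrm{poly}}$ is an $\epsilon$-equilibrium.

For hardness, choose a rational $c\in(c^*,1)$ with $1+1/c\ge R$. Apply Lemma~\ref{le:amp} with
\[
k=\min\{B/2,\,f_*,\,1\},\qquad \delta=k^2/216,
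\]
and write $\Delta=a'-a$. Take an instance of Pure-Circuit. One may assume that each node is the input of at most one gate, since a tree of PURIFY gates copies the values $0$ and $1$.

For each node $v$, take a copy of the game of Lemma~\ref{le:amp}, without its added captive demand, and call its lead firm $v$. The node is assigned the value $0$ if $x_v\ge a'$, the value $1$ if $x_v\le a$, and $\bot$ otherwise. To \emph{feed} firm $j$ from a different firm $i$ will mean to move weight $k$ from $(i;o)$ to $(i;j)$. This gives $j$ an additional demand $kx_i$ that does not depend on $x_j$, and changes no other firm's profit. A lead firm can feed two firms, as $2k\le B$. Each gate will supply the captive demand $\varphi_v$ of its output nodes, and Lemma~\ref{le:amp} then says that, in equilibrium,
\begin{equation}\label{eq:switch}
\varphi_v<f\ \Longrightarrow\ x_v<a,\qquad\qquad \varphi_v\ge f+k^2\Delta/72\ \Longrightarrow\ x_v>a' .
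\end{equation}
The captive weights used below are non-negative because $k\le\min\{f,1\}$.

\emph{PURIFY with input $i$ and outputs $v,v'$.} Feed both outputs from $i$, and add captive customers so that
\[
\varphi_v=f+k(x_i-a-\Delta/4),\qquad \varphi_{v'}=f+k(x_i-a-3\Delta/4).
\]
By (\ref{eq:switch}), both output prices are below $a$ if $x_i\le a$, and both are above $a'$ if $x_i\ge a'$. Moreover, $x_v>a'$ if $x_i\ge a+\Delta/2$, and $x_{v'}<a$ if $x_i\le a+\Delta/2$.

\emph{NOR with inputs $i_1,i_2$ and output $v$.} Add three firms $r_1$, $r_2$ and $r$ with infinite margin ratios. For $t=1,2$, feed $r_t$ from $i_t$, add $(\,;r_t)$ with weight $1-ka'$, and add $(r_t,r;o)$ with weight $1$. Add $(r;o)$ and $(\,;r)$, each with weight $1$. The best responses of the new firms are
\[
x_{r_t}=\min\left\{1,\ 1+\tfrac k2(x_{i_t}-a')\right\},\qquad
x_r=\frac12+\frac1{2(1+x_{r_1}+x_{r_2})}.
\]
If both input prices are at least $a'$, then $x_r=2/3$. If one is at most $a$, then $x_r\ge\frac12+\frac1{6-k\Delta}\ge\frac23+\frac{k\Delta}{36}$. Feed $v$ from $r$, and add captive customers so that
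\[
\varphi_v=f+k\left(x_r-\tfrac23-\tfrac{k\Delta}{72}\right).
\]
By (\ref{eq:switch}), $x_v<a$ in the first case and $x_v>a'$ in the second.

\emph{Approximate equilibria.} The firms of a gate are its added firms and those in the copies for its outputs. Their profits are continuous, and depend only on their own prices and on the prices of the input lead firms. Each implication above has a closed condition on the input prices as its hypothesis, and strict inequalities as its conclusion. There is therefore an $\epsilon_0>0$ such that all the implications hold whenever the firms of the gate are within $\epsilon_0$ of their best profits. Otherwise, a limit of counterexamples would violate an implication with all these firms responding optimally. As there are only two types of gate, $\epsilon_0$ depends only on $R$. Thus every $\epsilon_0$-equilibrium of the whole game gives a solution of the Pure-Circuit instance.

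The weights, the lengths of the itineraries and the number of itineraries involving any one firm are bounded in terms of $R$. So the weights can be rounded to fixed rationals, and Lemma~\ref{le:strict} applied with a fixed rational $\eta$, while changing each profit by at most $\epsilon_0/4$ everywhere. An $(\epsilon_0/2)$-equilibrium of the resulting strict game is an $\epsilon_0$-equilibrium of the original one. Dividing the endowments and the tolerance by a constant brings the profits into $[0,1]$. The construction takes polynomial time, which completes the proof.
\end{proof}

\end{document}
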